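# RANDOMIZED SOLUTION OF SPARSE ROW AND COLUMN DOMINANT SYSTEMS IN PARALLEL TIME INDEPENDENT OF THEIR SIZE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Let $A=I-B$ be a real matrix of size $m$ in which every row and every column of $B$ has at most $d$ non-zero entries and absolute sum at most $1-\delta$. We give a randomized algorithm which solves $Au=v$ with root mean square relative error $2^{-b}$ in time $b\,(d+\log(1/\delta))^{O(1)}$ on $m$ processors, assuming shared memory and exact arithmetic. The time does not depend on $m$. The matrix need not be symmetric and its sparsity pattern is arbitrary. The earlier bounds known to us for this class either depend on $m$ or grow as a power of $1/\delta$.

For fixed $d$ and $(\log(2/\delta))^{O(1)}$ processors per unknown, the time is $O((b+\log(1/\delta))\log(1/\delta))$. An error equal to a small fixed fraction of the a priori bound $\|v\|/\delta$ is reached in time $O(\log(1/\delta))$, and this order is optimal.

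The algorithm is a cyclic reduction which avoids fill by matching incoming with outgoing arcs at random.

## TABLE OF CONTENTS

## 1. INTRODUCTION

This paper concerns the parallel time needed to solve a sparse diagonally dominant system $Au=v$ of size $m$. Traub [73] showed that, with one processor per unknown, a dominant tridiagonal system can be solved in a time determined by the dominance and the accuracy alone. On his model problem with margin of dominance $\delta$, the Parallel Gauss iteration gains $b$ bits in time of order $b/\sqrt\delta$, against $b/\delta$ for Jacobi. We ask how small a time independent of $m$ can be when the band structure is removed.

Throughout, $A$ is real and

$$A=I-B,\qquad \|B\|_\infty\le 1-\delta,\qquad \|B\|_1\le 1-\delta,\qquad 0<\delta\le\tfrac12, \tag{1.1}$$

where each row and column of $B$ has at most $d\ge1$ non-zero entries. Traub's dominance hypothesis implies (1.1) with $d=2$. Since $B$ may have diagonal entries, any matrix with positive diagonal which is strictly dominant by rows and by columns takes this form after division by its largest diagonal entry.

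Two kinds of bounds are known.

1. *Bounds independent of $m$.* Jacobi takes $O(b/\delta)$ steps, and Chebyshev iteration takes $O(b/\sqrt\delta)$ if $A$ is symmetric. Random walk methods spend a power of $1/\delta$ on each component (Andoni, Krauthgamer and Pogrow [19]). Cyclic reduction (Hockney [65]), stopped early as in Heller [76], takes $O(\log(b/\delta))$ steps on a tridiagonal matrix. On a general pattern it is defeated by fill.

2. *Bounds polylogarithmic in $m$.* Peng and Spielman [14] control fill for symmetric matrices by spectral sparsification. Sachdeva and Zhao [23] reach time $O(b\log^2m\log\log m)$ with nearly linear work; see also Lee, Peng and Spielman [15] and Baumann and Zöcklein [26]. For nonsymmetric matrices, nearly linear sequential time is due to Cohen et al. [18], with improvements by Peng and Song [22] and better sparsifiers by Peng et al. [26]. These methods require approximations which hold on the whole space at once, and their bounds depend on $m$.

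We obtain a bound which is both independent of $m$ and polylogarithmic in $1/\delta$. For general sparsity patterns this appears to be new even when $A$ is symmetric.

Our machine has shared memory, concurrent reads and exclusive writes. A real arithmetic operation, a comparison, taking an integer part, and drawing a uniform integer from a given range each take unit time. The matrix is listed by rows and by columns, and $d$ and $\delta$ are given. All times are worst case and include preprocessing. Logarithms are to base 2, unmarked norms are Euclidean, and $\|y\|_{\rm rms}=(\mathbb E\|y\|^2)^{1/2}$. Put

$$s=\lceil c_0\,(d+\log(1/\delta))\rceil, \tag{1.2}$$

where $c_0$ is a sufficiently large absolute constant.

The main result is Theorem 5.1. For each fixed $v$, using $m\,s^{O(1)}$ processors, we compute $\tilde u$ with

$$\|\tilde u-u\|_{\rm rms}\le 2^{-b}\,\|v\|/\delta \tag{1.3}$$

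in time $O((b+\log s)\log(d/\delta))$. If $b\le\log s$, time $O(\log(1/\delta)+\log^2s)$ suffices. Since $\|v\|\le2\|u\|$, increasing $b$ by $\log(2/\delta)$ turns (1.3) into a relative error bound.

Section 2 defines the algorithm. Section 3 shows that errors made in successive reductions are not amplified exponentially, even for non-normal matrices. Section 4 removes the dependence on $m$. There we make no attempt to show that all random choices are good. We construct a nearby computation in which they are, and prove that a fixed vector rarely meets the places where the two differ. Section 5 contains the main theorem, a lower bound, and an application to Eulerian Laplacians of unbounded degree. Section 6 compares the methods and lists the limitations.

## 2. EXACT REDUCTION AND SPLICED REDUCTION

A *line* of a matrix is a row or a column. We first make the line sums equal. Write $B=B_+-B_-$ and $|B|=B_++B_-$. Let the diagonal matrices $\Delta_r,\Delta_c$ hold half the amounts by which the row sums and column sums of $|B|$ fall short of $1-\delta$. The matrix

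$$\begin{pmatrix}B_+&B_-&\Delta_r&\Delta_r\\ B_-&B_+&\Delta_r&\Delta_r\\ \Delta_c&\Delta_c&|B|^T&0\\ \Delta_c&\Delta_c&0&|B|^T\end{pmatrix}$$

is non-negative, has all line sums $1-\delta$, and maps $(u,-u,0,0)$ to $(Bu,-Bu,0,0)$. Use it in place of $B$, with right side $(v,-v,0,0)$, and return half the difference of the first two blocks. This preserves (1.3). Hence we may assume

$$A=I-(1-\delta)P, \tag{2.1}$$

where $P$ is doubly stochastic with at most $s$ non-zero entries in each line.

**Exact Reduction**

For $\lambda>0$ let $C=2\lambda I-A$, $S=C/(2\lambda)$ and $\Phi=AS$. If $C$ is non-singular, then

$$\Phi^{-1}=A^{-1}+C^{-1},\qquad A^{-1}=\frac1{2\lambda}I+S\,\Phi^{-1}S. \tag{2.2}$$

The second identity is that of Peng and Spielman [14]. For $\lambda=1$ we have $2\Phi=I-(1-\delta)^2P^2$, so the margin of dominance is about doubled.

Forming $P^2$ joins every arc entering a vertex to every arc leaving it. We shall join each entering arc to just one leaving arc. This requires arcs of equal weight, so the entries of $P$ are converted to unit arcs gradually. Let

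$$M=s^{18},\quad q=s^{19},\quad h=s^{30},\quad N=s^{31},\quad K=\lceil\log(4s^5/\delta)\rceil,\quad n_k=N+(2k+1)h. \tag{2.3}$$

Then $2K+1\le s$, and $n_k\le2N$ for $k\le K$. Define $F_k(x,y)$ to be $2^kNP(x,y)$ if this number is less than $M$, and its fractional part otherwise. The line sums of $F_k$ are at most $q$, and $2F_k-F_{k+1}$ is a non-negative integer matrix.

We build directed multigraphs $\Gamma_0,\dots,\Gamma_{K-1}$, identified with their adjacency matrices. A loop both enters and leaves its vertex. Put

$$T_k=\Gamma_k+F_k,\qquad L_k=n_kI-T_k.$$

The line sums of $T_k$ will be $n_k$. Thus between $n_k-q$ and $n_k$ arcs of $\Gamma_k$ enter each vertex, and the same holds for leaving arcs.

**Splicing**

Let $\Gamma_0=NP-F_0+hI$. Obtain $\Gamma_{k+1}$ from $\Gamma_k$ as follows.

1. At each vertex select the first $n_k-q$ entering arcs and the first $n_k-q$ leaving arcs. Match them by a uniformly random permutation, independent of all others.
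2. Make two copies of every arc, one for use at its head and one for use at its tail.
3. For each pair $y\to x$, $x\to z$ matched at $x$, replace the two copies belonging to $x$ by one arc $y\to z$. Keep all unused copies.
4. Add $2h-q$ loops at each vertex, and add the arcs of $2F_k-F_{k+1}$.

Let $e_x$ be the $x$th unit vector, and let $D_x$ be the sum of $(e_y-e_x)(e_z-e_x)^T$ over the pairs matched at $x$. The four steps give $T_{k+1}=2T_k+\sum_xD_x+(2h-n_k)I$, that is,

$$L_0=N(I-P),\qquad L_{k+1}=2L_k-\sum_xD_x. \tag{2.4}$$

Define scalars by $\sigma_0=\delta$, $w_0=(1-\delta)/N$ and

$$\lambda_k=\sigma_k+w_kn_k,\quad \rho_k=\frac{w_kn_k}{\lambda_k},\quad \sigma_{k+1}=\frac{1+\rho_k}2\,\sigma_k,\quad w_{k+1}=\frac{\rho_k}2\,w_k. \tag{2.5}$$

Let $A_K=\sigma_KI$, and for $k<K$ let

$$A_k=\sigma_kI+w_kL_k,\quad C_k=2\lambda_kI-A_k=\lambda_kI+w_kT_k,\quad S_k=\frac{C_k}{2\lambda_k},\quad \Phi_k=A_kS_k.$$

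Note that $A_0=A$.

**Spliced Reduction**

Define operators

$$Z_K=\sigma_K^{-1}I,\qquad Z_k=\frac1{2\lambda_k}I+S_kZ_{k+1}S_k,\quad k=K-1,\dots,0. \tag{2.6}$$

They are applied recursively and never formed. Starting from $u^{(0)}=0$, iterate

$$u^{(i+1)}=u^{(i)}+Z_0\,(v-Au^{(i)}). \tag{2.7}$$

COMMENT. Rozenman and Vadhan [05] sparsify a square by placing an expander between the entering and leaving arcs, which multiplies the degree at every step. Łącki et al. [20] stitch random walks together, at a cost growing with their length. Here the degree never exceeds $2N$, and no separate sparsification routine is called.

## 3. ANALYSIS OF ERROR PROPAGATION

The results of this section are deterministic. We need them for a wider class of sequences than those produced by Splicing.

A *plan* at $x$ for $T_k$ is a non-negative matrix $\kappa$ with

$$\sum_z\kappa(y,z)\le T_k(y,x),\qquad \sum_y\kappa(y,z)\le T_k(x,z),\qquad \sum_{y,z}\kappa(y,z)\ge n_k-q.$$

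It defines $D_x=\sum_{y,z}\kappa(y,z)(e_y-e_x)(e_z-e_x)^T$. A *chain* is any sequence $L_0,\dots,L_{K-1}$ satisfying (2.4) in which every $D_x$ comes from a plan for $T_k=n_kI-L_k$. The matrices $A_k$, $Z_k$ and so on are defined for every chain, with the same scalars.

A matching of the selected arcs is a plan, and so is an average of such matchings. Another is the *exact plan* $\kappa(y,z)=T_k(y,x)T_k(x,z)/n_k$, which gives

$$D^0_x=L_ke_xe_x^TL_k/n_k.$$

Write $\operatorname{sym}X=(X+X^T)/2$, and use $\preceq$ for the semidefinite order. Put $U_k=\operatorname{sym}A_k$ and $E_{k+1}=A_{k+1}-\Phi_k$.

**THEOREM 3.1.** In every chain, $T_k$ is non-negative, with line sums $n_k$ and diagonal entries at least $h$. In particular, Splicing is well defined. Furthermore,

$$\sigma_kI\preceq U_k\preceq2\lambda_kI,\qquad \operatorname{sym}C_k\succeq(\lambda_k/s)I,\qquad \|S_k\|\le1, \tag{3.1}$$

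$$\lambda_0\ge1,\qquad \tfrac12\lambda_k\le\lambda_{k+1}\le\tfrac23\lambda_k,\qquad w_{k+1}\le\tfrac12w_k,\qquad \sigma_{k+1}\ge\tfrac12\sigma_k, \tag{3.2}$$

$$E_{k+1}=w_{k+1}\sum_x(D_x^0-D_x)\quad(k\le K-2),\qquad \|E_K\|\le s^{-5}\sigma_{K-1}. \tag{3.3}$$

PROOF. Each $D_x$ has zero line sums, and hence so does each $L_k$. Expanding the products in $D_x$ gives $\sum_xD_x\ge-2T_k+(n_k-q)I$ entrywise. Therefore $T_{k+1}\ge(2h-q)I\ge hI$ entrywise.

It follows that $\|T_k\|\le n_k$ and $\|T_k-hI\|\le n_k-h$. The first inequality gives the bounds on $U_k$ and $S_k$. The second gives $\operatorname{sym}C_k\succeq(\sigma_k+2hw_k)I$, and $\sigma_k+2hw_k\ge(2h/n_k)\lambda_k\ge\lambda_k/s$.

From (2.5), $\lambda_{k+1}=\lambda_k/2+2hw_{k+1}$, and $2hw_{k+1}\le hw_k\le\lambda_k/s$. The rest of (3.2) is immediate.

Direct multiplication shows that

$$\Phi_k=\sigma_{k+1}I+w_{k+1}(n_kI-T_k^2/n_k)=\sigma_{k+1}I+w_{k+1}(2L_k-L_k^2/n_k).$$

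This gives the first part of (3.3), and also $\|E_K\|\le2w_Kn_{K-1}\le2Nw_{K-1}$. By (2.5), $w_k/\sigma_k$ is at least halved at each step. Hence $2Nw_{K-1}/\sigma_{K-1}\le2^{2-K}/\delta\le s^{-5}$. ∎

Call $X$ *accretive* if $\operatorname{sym}X$ is positive definite. For such $X$ put

$$\|f\|_X^2=f^TXf,\qquad [E]_X=\sup_{f,g\ne0}\frac{|f^TEg|}{\|f\|_X\|g\|_X}.$$

This measure of error is that of Cohen et al. [17]. The next theorem collects some elementary facts.

**THEOREM 3.2.** Let $X,X_1,X_2$ be accretive. Then

(a) $\operatorname{sym}(X^{-1})=X^{-1}(\operatorname{sym}X)X^{-T}=X^{-T}(\operatorname{sym}X)X^{-1}\preceq(\operatorname{sym}X)^{-1}$.

(b) If $[Y-X]_X\le e<1$, then $[Y^{-1}-X^{-1}]_{X^{-1}}\le e/(1-e)$.

(c) If $X^{-1}=X_1^{-1}+X_2^{-1}$, every $f$ splits as $f_1+f_2$ with $\|f\|_X^2=\|f_1\|_{X_1}^2+\|f_2\|_{X_2}^2$. Moreover $(\operatorname{sym}X)^{-1}\preceq(\operatorname{sym}X_1)^{-1}+(\operatorname{sym}X_2)^{-1}$.

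PROOF. The equalities in (a) follow by multiplication. They say that $\|X^{-1}y\|_X=\|X^{-T}y\|_X=\|y\|_{X^{-1}}$. For $f=X^{-1}y$ we have $\|f\|_X^2=f^Ty\le\|f\|_X\|y\|_{(\operatorname{sym}X)^{-1}}$, which is the inequality.

For (b), let $E=Y-X$, so that $Y^{-1}=X^{-1}-X^{-1}EY^{-1}$. By (a), $\|X^{-1}Eg\|_X\le e\|g\|_X$. Hence $\|Y^{-1}z\|_X\le\|z\|_{X^{-1}}/(1-e)$. Now use $|y^TX^{-1}EY^{-1}z|\le e\|y\|_{X^{-1}}\|Y^{-1}z\|_X$.

For (c), take $f_i=X_i^{-1}Xf$. The last assertion follows by applying the Cauchy–Schwarz inequality to $z^Tf_1+z^Tf_2$. ∎

Define

$$\tau_k=s\sum_{i<k}\lambda_i^{-1},\qquad R_k=(U_0^{-1}+\tau_kI)^{-1}.$$

These do not depend on the chain. Call a chain *accurate* if

$$[E_{k+1}]_{U_k+R_k}\le s^{-5},\qquad k=0,\dots,K-1. \tag{3.4}$$

By Theorem 3.1 the case $k=K-1$ always holds.

**THEOREM 3.3.** Let the chain be accurate. Then for $t\ge0$ and $0\le j\le K$,

$$\|(I-Z_0A)^tA^{-1}\|\le9s^{2-t}/\delta, \tag{3.5}$$

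$$\|Z_j-A^{-1}\|\le\tau_j+40s^{-2}(\delta^{-1}+\tau_j). \tag{3.6}$$

PROOF. Put

$$G_k=A^{-1}+\sum_{i<k}C_i^{-1},\qquad V_k=\operatorname{sym}(G_k^{-1}),\qquad \epsilon=20s^{-4}.$$

By (3.1) and Theorem 3.2(c),

$$\|G_k-A^{-1}\|\le\tau_k,\qquad R_k\preceq V_k. \tag{3.7}$$

We show by induction that $\epsilon_k=[A_k-G_k^{-1}]_{V_k}$ is at most $2k\epsilon$. Clearly $\epsilon_0=0$. If the bound holds for $k$, then $\frac12V_k\preceq U_k\preceq\frac32V_k$, and so

$$V_k\preceq4\lambda_kI. \tag{3.8}$$

For $k<K$ this gives $V_k\preceq4s\operatorname{sym}C_k$. Split $f$ according to $G_{k+1}=G_k+C_k^{-1}$. Then

$$\|f\|_{V_k}^2\le2\|f_1\|_{V_k}^2+8s\|f_2\|_{C_k}^2\le8s\|f\|_{V_{k+1}}^2.$$

Thus $U_k+R_k\preceq20sV_{k+1}$, and (3.4) yields

$$[E_{k+1}]_{V_{k+1}}\le\epsilon. \tag{3.9}$$

By (2.2), $\Phi_k^{-1}-G_{k+1}=A_k^{-1}-G_k$. Also $\operatorname{sym}G_k\preceq\operatorname{sym}G_{k+1}$. Two applications of Theorem 3.2(b) give $[\Phi_k-G_{k+1}^{-1}]_{V_{k+1}}\le\epsilon_k/(1-2\epsilon_k)$. Since $16K^2\epsilon\le1$, we obtain $\epsilon_{k+1}\le\epsilon_k+4\epsilon_k^2+\epsilon\le2(k+1)\epsilon$. This completes the induction.

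Next we embed the recursion in a block tridiagonal matrix. Let $\mathcal A$, with blocks numbered $0,\dots,K$, have the bilinear form

$$f_0^TAg_0+\sum_{k<K}(f_{k+1}-f_k)^TC_k(g_{k+1}-g_k).$$

Taking differences as new variables makes $\mathcal A$ block diagonal, and shows that

$$(\mathcal A^{-1})_{jk}=G_{\min(j,k)}.$$

Let $\mathcal E=\operatorname{diag}(0,E_1,\dots,E_K)$. Since $C_k-C_k^2/(2\lambda_k)=\Phi_k$, the pivots in the block LR decomposition of $\mathcal A+\mathcal E$ are $A_k+C_k=2\lambda_kI$ for $k<K$, followed by $A_K$. The diagonal blocks of $(\mathcal A+\mathcal E)^{-1}$ therefore satisfy (2.6), and equal $Z_0,\dots,Z_K$.

Let $\mathcal V=\operatorname{diag}(V_0,\dots,V_K)$. For $j\le k$, Theorem 3.2(a) gives

$$G_j^TV_jG_j=G_jV_jG_j^T=\operatorname{sym}G_j\preceq\operatorname{sym}G_k\preceq V_k^{-1}.$$

So every block of $\mathcal V^{1/2}\mathcal A^{-1}\mathcal V^{1/2}$ has norm at most 1, and the whole matrix has norm at most $K+1\le s$. Together with (3.9) this gives

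$$(\mathcal A+\mathcal E)^{-1}=\mathcal A^{-1}-\mathcal A^{-1}\mathcal M\mathcal A^{-1},\qquad \mathcal M=\mathcal E(I+\mathcal A^{-1}\mathcal E)^{-1},\qquad [\mathcal M]_{\mathcal V}\le2\epsilon. \tag{3.10}$$

Block $(j,j)$ of (3.10) shows that $\|V_j^{1/2}(Z_j-G_j)V_j^{1/2}\|\le2\epsilon s^2$. Since $\|V_j^{-1}\|\le\delta^{-1}+\tau_j$ by (3.7), inequality (3.6) follows.

Every block in the first block row and column of $\mathcal A^{-1}$ equals $A^{-1}$. Hence block $(0,0)$ of (3.10) gives

$$I-Z_0A=A^{-1}Q,\qquad [Q]_V\le2\epsilon,$$

where $Q$ is the sum of all blocks of $\mathcal M$ and $V=\sum_kV_k$. For $i=\min(j,k)$, (3.2), (3.7) and (3.8) give

$$\|V_j^{1/2}A^{-1}V_k^{1/2}\|\le\|V_j^{1/2}G_iV_k^{1/2}\|+4\lambda_i\tau_i\le1+8s.$$

The matrix with these blocks has the same norm as $V^{1/2}A^{-1}V^{1/2}$. That norm is therefore at most $9s^2$. Consequently $I-Z_0A$ multiplies the $V$-norm by at most $18\epsilon s^2\le1/s$. Since $V\succeq U_0\succeq\delta I$, we obtain (3.5). ∎

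COMMENT. Measuring error in a sum of symmetrized Schur complements is an idea of Cohen et al. [18]. Larger matrices whose eliminations encode squaring appear in Ahmadinejad et al. [20] and Peng and Song [22]. Ahmadinejad et al. [23] analyze a squaring solver for normal matrices under a stronger notion of approximation.

## 4. ANALYSIS OF THE RANDOM MATCHINGS

We first show that no single arc is important. As in Kyng and Sachdeva [16], the reason is that resistances add along paths. A splice at most doubles the resistance, while the weight is at least halved.

For every chain,

$$2f^TL_kf=\sum_{x,y}T_k(x,y)(f_x-f_y)^2. \tag{4.1}$$

**THEOREM 4.1.** Let $x\to y$ be an arc of $\Gamma_k$. Then, whatever the matchings,

$$w_k\,(e_x-e_y)^TR_k^{-1}(e_x-e_y)\le4/M.$$

PROOF. Give each non-zero entry of $P$ the length $1/(NP(x,y))$. An arc converted from $P$ at level $k$ has length at most $2^k/M$. By induction, the ends of every arc of $\Gamma_k$ are joined in $P$ by a walk, hence by a simple path, of length at most $2^k/M$. The Cauchy–Schwarz inequality and (4.1) give

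$$(f_x-f_y)^2\le(2^{k+1}/M)\,f^TL_0f.$$

Since $w_k\le2^{-k}w_0$ and $U_0\succeq w_0\operatorname{sym}L_0$, the term $U_0^{-1}$ of $R_k^{-1}$ contributes at most $2/M$. Since $w_k/\lambda_i\le2^{i-k}/N$, the other term contributes at most $2w_k\tau_k\le2s/N\le2/M$. ∎

The usual matrix martingale inequalities would now require $N$ to grow with $\log m$. The following theorem takes their place. Its matrix bound always holds, at the price of altering a small fraction of the matchings.

Consider a bounded number of *rounds*. A round presents two lists $(a_i)$, $(c_i)$ of equally many vectors in $\mathbb R^\nu$, at most $n$ in each list, all of squared length at most $\eta$. The lists may depend on anything that happened earlier. A matching $\pi$ is then drawn, uniform given the past. For that round put

$$D=\sum_ia_ic_{\pi(i)}^T,\qquad \bar D=\mathbb E_\pi D,\qquad Y=\sum_i(a_ia_i^T+c_ic_i^T).$$

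**THEOREM 4.2.** Let $p\ge1$ be an integer and let $500p\eta\le\gamma\le1$. Then, as the rounds proceed, we can declare some of them *stopped* and assign to each round a matrix $D^*$ so that the following hold.

(a) $D^*$ is an average of possible values of $D$, and $D^*=D$ unless the round is stopped.

(b) Always, $2\operatorname{sym}\sum(D^*-\bar D)\preceq I+\gamma(1+\ln n)\sum Y$, the sums being over all rounds.

(c) For each $J$, the expected number of stopped rounds among the first $J$ is at most $2nJ\,2^{-p}/(\gamma\eta)$.

PROOF. Generate a matching by repeatedly pairing a uniformly chosen unmatched $a$ with an independent, uniformly chosen unmatched $c$. Suppose $r\ge2$ vectors remain in each list. Let $\alpha,\beta$ be the deviations of the chosen vectors from the means of the remaining ones. The conditional expectation of $D$ is the sum over pairs already made, plus $r$ times the outer product of the two means. The draw therefore changes it by $\frac r{r-1}\alpha\beta^T$. Put

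$$X=\tfrac r{r-1}(\alpha\beta^T+\beta\alpha^T),\qquad \Sigma=\mathbb E(\alpha\alpha^T+\beta\beta^T),$$

where expectations are conditional on the past. Then $\mathbb EX=0$ and $\Sigma\preceq Y/r$.

We carry one matrix $W$, initially $I$, through all the rounds. Before each draw with $r\ge2$, test whether $z^TW^{-1}z\le2\eta$ for every vector $z$ of the round.

* If so, make the draw and replace $W$ by $W+\gamma\Sigma-X$.
* If some $z$ fails, replace $W$ by $W+\gamma zz^T$ and declare the round stopped. Let $D^*$ be the current conditional expectation of $D$. Complete the matching without further changes to $W$.

This gives (a). We shall see that $W$ stays positive definite. That gives (b), since $\sum_{r=2}^n1/r\le\ln n$.

Write an updated matrix as $W'=W^{1/2}(I+\Delta)W^{1/2}$. The inequality of Lieb and Thirring [76] states that $\operatorname{tr}(H_1^{1/2}H_2H_1^{1/2})^p\le\operatorname{tr}(H_1^pH_2^p)$ for positive semidefinite $H_1,H_2$. Thus, if $I+\Delta$ is positive definite,

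$$\operatorname{tr}W'^{-p}\le\operatorname{tr}\big(W^{-p}(I+\Delta)^{-p}\big). \tag{4.2}$$

Suppose the test is passed. Let hats denote multiplication of vectors by $W^{-1/2}$, and the corresponding congruence of matrices. Then $\|\hat\alpha\|^2,\|\hat\beta\|^2\le8\eta$, so that

$$\|\hat X\|\le32\eta,\qquad \|\hat\Sigma\|\le16\eta,\qquad \hat X^2\preceq64\eta(\hat\alpha\hat\alpha^T+\hat\beta\hat\beta^T).$$

Hence $\Delta=\gamma\hat\Sigma-\hat X$ satisfies $\|\Delta\|\le48\eta\le1/(10p)$ and $\mathbb E\Delta^2\preceq80\eta\hat\Sigma$. In particular $W'$ is positive definite. For $|\xi|\le1/(10p)$, Taylor's theorem gives $(1+\xi)^{-p}\le1-p\xi+2p^2\xi^2$. Therefore

$$\mathbb E(I+\Delta)^{-p}\preceq I-p(\gamma-160p\eta)\hat\Sigma\preceq I.$$

By (4.2), $\operatorname{tr}W^{-p}$ does not increase in expectation.

Suppose instead that $z$ fails. Then $\Delta=\gamma\hat z\hat z^T$ with $\|\hat z\|^2>2\eta$, and

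$$(I+\Delta)^{-p}\preceq(I+\Delta)^{-1}\preceq I-\gamma\eta\,\hat z\hat z^T/\|\hat z\|^2.$$

By (4.2) and Jensen's inequality, $\operatorname{tr}W^{-p}$ decreases by at least

$$\gamma\eta\,\frac{z^TW^{-p-1}z}{z^TW^{-1}z}\ \ge\ \gamma\eta\left(\frac{z^TW^{-1}z}{z^Tz}\right)^p\ \ge\ \gamma\eta\,2^p.$$

Thus $\operatorname{tr}W^{-p}$ plus $\gamma\eta2^p$ times the number of stops is a supermartingale with initial value $\nu$. After at most $J$ rounds, $W-I$ has rank at most $2nJ$, so $\operatorname{tr}W^{-p}\ge\nu-2nJ$. This proves (c). ∎

COMMENT. The barrier method is due to Batson, Spielman and Srivastava [12]. Higher powers of the barrier, with random steps, are used by Lee and Sun [15], and an online barrier by Cohen, Musco and Pachocki [16]. In those papers the barrier controls the sampling. Here the algorithm never sees it.

The next theorem is the principal step toward a bound independent of $m$.

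**THEOREM 4.3.** Let $y$ be a fixed vector and let $1\le t\le s/\log s$. Let $\Psi$ be $(I-Z_0A)^t$ or one of the $Z_j$, formed from the chain computed by Splicing. Then there is a random chain $(L_k^*)$, defined jointly with the computed one, which is always accurate and whose corresponding matrix $\Psi^*$ satisfies

$$\|(\Psi-\Psi^*)y\|_{\rm rms}\le2^{-s}\|y\|.$$

PROOF. *Order of the draws.* Call each pair $(x,k)$ with $0\le k<K$ a *node*. Join $(x,k)$ to $(x,k\pm1)$, and to $(z,k)$ whenever $T_k(x,z)+T_k(z,x)>0$. Every node has at most $5N$ neighbors. So a ball of radius $6Kt$ contains at most

$$\Omega=(6N)^{6Kt}=2^{O(s^2)}$$

nodes.

The *parents* of $(x,k+1)$ are $(x,k)$ and its neighbors on level $k$. The arcs at a node are determined by the arcs and matchings at its parents. All ancestors of a node lie within distance $2K$ of it.

To *open* a node, first open its unopened parents, recursively. Its arcs and neighbors are then known. Then draw its matching, if $k\le K-2$. Take the indices $x$ in order of decreasing $|y_x|$. On the turn of $x$, open by breadth-first search all nodes within distance $4Kt$ of $(x,0)$. At most $\Omega$ nodes are opened in one turn, and every node is eventually opened. Each matching is uniform given the past, so this produces the computed chain with its correct distribution.

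For each level $k\le K-2$ run a separate copy of Theorem 4.2, with

$$n=2N,\qquad p=s^3,\qquad \gamma=s^{-7},\qquad \eta=s^{-11}.$$

Call a node *regular* if none of its proper ancestors is stopped. This is known when its matching is about to be drawn. The rounds for level $k$ are its regular nodes, in the order of opening. Put $\Theta=s^3w_k^{1/2}R_k^{-1/2}$. At $(x,k)$, a selected entering arc $z\to x$ supplies the vector $a=(\Theta(e_z-e_x),0)$, and a selected leaving arc $x\to z$ supplies $c=(0,\Theta(e_z-e_x))$. By Theorem 4.1 their squared lengths are at most $4s^6/M\le\eta$.

*The comparison chain.* Let $L_0^*=L_0$ and $L_{k+1}^*=2L_k^*-\sum_xD_x^*$. At a regular node, $D_x^*$ comes from the matching or average of matchings assigned by Theorem 4.2. At any other node it comes from the exact plan for $T_k^*$.

We claim that if $(x,k)$ is regular, then row $x$ and column $x$ of $T_k^*$ equal those of $T_k$. This also shows that the matchings used are plans for $T_k^*$, so that $(L_k^*)$ is a chain.

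The claim is trivial for $k=0$. If $(x,k+1)$ is regular, each parent $(z,k)$ is regular and not stopped, so $D_z^*=D_z$. Any other $z$ is distinct from $x$ and not adjacent to it in $T_k$. By induction it is not adjacent to $x$ in $T_k^*$ either. Then $D_z$ and $D_z^*$ both vanish on row $x$ and column $x$. The claim follows from (2.4).

*Accuracy of the comparison chain.* Fix $k\le K-2$ and vectors $f,g$. Put

$$\phi_x^2=\sum_zT_k^*(z,x)(f_z-f_x)^2,\qquad \psi_x^2=\sum_zT_k^*(x,z)(g_z-g_x)^2.$$

By (4.1),

$$w_k\sum_x\phi_x^2\le2\|f\|_{U_k^*}^2,\qquad w_k\sum_x\psi_x^2\le2\|g\|_{U_k^*}^2. \tag{4.3}$$

Only regular nodes contribute to $E_{k+1}^*$ in (3.3). Let $\sum'$ denote a sum over them, and let $\bar D_x$ be the mean of $D_x$ over all matchings at $(x,k)$. Then

$$E_{k+1}^*=w_{k+1}{\sum}'(D_x^0-\bar D_x)-w_{k+1}{\sum}'(D_x^*-\bar D_x). \tag{4.4}$$

Consider the first sum. The arcs and entries of $F_k$ which enter $x$ form a measure space of mass $n_k$. On it the function $f_z-f_x$ has $L^2$ norm $\phi_x$. Let $\chi$ be the positive constant function of norm one, and let $\chi'$ be the indicator of the selected arcs, scaled to norm one. Then

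$$\|\chi-\chi'\|^2=2-2\sqrt{1-q/n_k}\le2q/N=2s^{-12}.$$

The same holds on the leaving side. Now $f^TD_x^0g$ is the product of the inner products of $f_z-f_x$ and $g_z-g_x$ with the respective functions $\chi$. Likewise $f^T\bar D_xg$ is the product with $\chi'$ in place of $\chi$. Hence

$$|f^T(D_x^0-\bar D_x)g|\le3s^{-6}\phi_x\psi_x.$$

By (4.3) and $w_{k+1}\le w_k/2$, the first term of (4.4) has $[\,\cdot\,]_{U_k^*}\le3s^{-6}$.

For the second sum, evaluate Theorem 4.2(b) at the vector $s^{-3}(R_k^{1/2}f,R_k^{1/2}g)$. Using (4.3),

$$2w_k\,f^T{\sum}'(D_x^*-\bar D_x)\,g\le s^{-6}\big(\|f\|_{R_k}^2+\|g\|_{R_k}^2\big)+2\gamma(1+\ln2N)\big(\|f\|_{U_k^*}^2+\|g\|_{U_k^*}^2\big).$$

Here $2\gamma(1+\ln2N)\le s^{-6}$. Since $f,g$ are arbitrary, the second term of (4.4) has $[\,\cdot\,]_{U_k^*+R_k}\le s^{-6}$. As $4s^{-6}\le s^{-5}$, the chain is accurate.

*Agreement of the two chains.* Call $x$ *spoiled* if some node within distance $4Kt$ of $(x,0)$ is not regular. By (2.6), the evaluation of $\Psi e_x$ uses column $z$ of $T_k$ only for nodes $(z,k)$ in that ball. Hence $\Psi e_x=\Psi^*e_x$ unless $x$ is spoiled.

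If $x$ is spoiled, there is a stopped node within distance $6Kt$ of $(x,0)$ which has been opened by the end of the turn of $x$. One stopped node can account for at most $\Omega$ indices. The first $i$ turns contain at most $i\Omega$ rounds on each level. By Theorem 4.2(c), the expected number of spoiled indices among the first $i$ is at most $i\mu$, where

$$\mu=\frac{4NK\Omega^2}{\gamma\eta}\,2^{-p}=2^{-s^3+O(s^2)}.$$

The numbers $y_x^2$ are in decreasing order, so summation by parts gives

$$\mathbb E\sum_{x\ \rm spoiled}y_x^2\le\mu\|y\|^2.$$

Finally, in every chain $\|S_k\|\le1$ and $\lambda_k\ge\sigma_k\ge2^{-K}\delta\ge2^{-s}$. Thus $\|Z_j\|\le s2^s$, and both $\|\Psi\|$ and $\|\Psi^*\|$ are $2^{O(s^2)}$. It follows that

$$\|(\Psi-\Psi^*)y\|_{\rm rms}\le2^{O(s^2)}\mu^{1/2}\|y\|\le2^{-s}\|y\|,$$

because the implied constants are absolute and $c_0$ is large. ∎

## 5. TIME BOUNDS

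**THEOREM 5.1.** Let $A$ satisfy (1.1), with at most $d$ non-zero entries in each line of $B$. Let $s$ be given by (1.2), let $v$ be fixed, and let $b\ge1$. Then, independently of $m$,

(a) with $m\,s^{O(1)}$ processors, (1.3) is attained in time $O((b+\log s)\log(d/\delta))$;

(b) with $m\,s^{O(1)}$ processors and $b\le\log s$, (1.3) is attained in time $O(\log(1/\delta)+\log^2s)$;

(c) with $m$ processors, $\|\tilde u-u\|_{\rm rms}\le2^{-b}\|u\|$ is attained in time $b\,s^{O(1)}$.

PROOF. We first count operations. Assign $s^{O(1)}$ processors to each vertex. The reduction to (2.1) takes time $O(\log s)$. The scalars (2.3), (2.5) and the powers $2^k$ take time $O(K)$. A uniform permutation of at most $2N$ items is a product of independent random transpositions, which can be multiplied in a balanced tree. So all the permutations are produced at once in time $O(\log s)$.

Store each arc in a numbered slot at each of its ends, with pointers between the two. In one Splicing step, a selected end survives once and an unselected end survives twice. The numbers of ends at a vertex, and of added arcs, depend only on the $n_k$ and $F_k$. Hence the renumbering of slots for all levels can be computed beforehand, by prefix sums at each vertex, in time $O(\log s)$. Each arc of $\Gamma_{k+1}$ is then found by following a bounded number of pointers. The whole chain is built in time $O(K+\log s)=O(K)$.

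A product with $T_k$ takes time $O(\log s)$. So $Z_j$ is applied in time $O((K-j+1)\log s)$. Note that $K=O(\log(d/\delta))$.

For (a), first let $b\le s/2$ and take $t=2+\lceil(b+4)/\log s\rceil$. Then $t\le s/\log s$. By (2.7), $u-u^{(t)}=(I-Z_0A)^tu$. Apply Theorem 4.3 with $y=u$, and (3.5) to the comparison chain. Since $\|u\|\le\|v\|/\delta$,

$$\|u-u^{(t)}\|_{\rm rms}\le9s^{2-t}\|v\|/\delta+2^{-s}\|u\|\le10s^{2-t}\|v\|/\delta\le2^{-b}\|v\|/\delta.$$

The time is $O(tK\log s)=O((b+\log s)K)$.

If $b>s/2$, apply the case $b=s/2$ repeatedly to the residual, with a fresh chain each time. Given the past, the residual is a fixed vector. So each repetition multiplies the root mean square error by at most $2^{1-s/2}/\delta\le2^{-s/4}$. Thus $\lceil4b/s\rceil$ repetitions suffice, and they take time $O(bK)$.

For (b), return $\tilde u=Z_jv$, where $j=\max(0,\lfloor\log(1/(\delta s^3))\rfloor)$. By (3.2), $\tau_j\le s(2^j-1)\le1/(\delta s^2)$. Theorem 4.3 with $y=v$, together with (3.6), bounds the error by

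$$82s^{-2}\|v\|/\delta\le s^{-1}\|v\|/\delta.$$

Since $K-j=O(\log s)$, the time is $O(K+\log^2s)$.

For (c), use (a) with $b+\log(2/\delta)$ in place of $b$, and let each processor simulate $s^{O(1)}$ others. ∎

For fixed $d$, the time in (b) is $O(\log(1/\delta))$. A standard argument shows that this order cannot be improved.

**THEOREM 5.2.** Let an algorithm on our machine attain (1.3) with $b=7$ for all bidiagonal matrices satisfying (1.1). Then its time is $\Omega(\log(1/\delta))$ as $\delta\to0$, whatever the number of processors.

PROOF. Let $n=\lfloor1/(6\delta)\rfloor\ge1$, $m=3n$ and $v=(1,\dots,1)^T$. Let $B$ have $1-\delta$ on its superdiagonal and zeros elsewhere. For $n<i\le2n$, obtain $B^{(i)}$ by setting entry $(i,i+1)$ to zero. For each $x\le n$, this changes $u_x$ by at least $n(1-\delta)^m\ge n/2$.

Fix the random draws. Cook, Dwork and Reischuk [86] show that on a concurrent-read, exclusive-write machine, at any Boolean input, only $2^{O(T)}$ single-bit changes can alter a given cell after $T$ steps. Suppose this number is at most $n/2$. Then for at least half the pairs $(x,i)$ the computed $\tilde u_x$ is the same for $B$ and $B^{(i)}$. For such a pair the two squared errors sum to at least $n^2/8$.

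Hence the mean square error for $B$, plus its average over the $B^{(i)}$, is at least $n^3/16$. But $1/\delta\le12n$, so (1.3) bounds this sum by $864\cdot4^{-7}n^3<n^3/16$. This contradiction proves the theorem. ∎

Our last theorem drops the degree bound and the strict dominance. A weighted digraph is *Eulerian* if the entering and leaving weights are equal at each vertex. Its Laplacian is the diagonal matrix of these weights minus the weighted adjacency matrix. Undirected graphs are a special case.

**THEOREM 5.3.** Let a strongly connected Eulerian digraph have $\ell\ge2$ arcs, with positive integer weights bounded by $\ell^{O(1)}$. Let $L$ be its Laplacian with the row and column of one vertex deleted. Then $Lu=v$ can be solved with $\|\tilde u-u\|_{\rm rms}\le2^{-b}\|u\|$ in time $O((b+\log\ell)\log\ell)$ on $\ell(\log2\ell)^{O(1)}$ processors.

PROOF. Send the leaving weight of each vertex down a path of new vertices, one original arc branching off at each. Collect its entering arcs along a second path in the same way. This requires only sorting and prefix sums. The new graph is Eulerian and strongly connected. It has $O(\ell)$ vertices, in- and out-degrees at most 2, and integer weights bounded by $\ell^{O(1)}$.

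Let $\hat L$ be its Laplacian with the same vertex deleted. The random walk on the new graph, observed at the old vertices, is the old walk. So $L$ is the Schur complement of $\hat L$ on the old vertices, and $u$ is the corresponding part of $\hat L^{-1}(v,0)$.

Applying the Cauchy–Schwarz inequality along paths to the deleted vertex gives $\operatorname{sym}\hat L\succeq\ell^{-O(1)}I$. Hence, for $\zeta>0$,

$$\|(\hat L+\zeta I)^{-1}-\hat L^{-1}\|\le\zeta\,\ell^{O(1)}.$$

Take $\zeta=\ell^{-c}$ with $c$ a large constant. After scaling, $\hat L+\zeta I$ satisfies (1.1) with $d=3$ and $\delta=\ell^{-O(1)}$. Since $\|v\|\le\ell^{O(1)}\|u\|$, Theorem 5.1(a) with $O(\log\ell)$ bits solves $Lu=v$ with root mean square relative error $1/\ell$ in time $O(\log^2\ell)$. Repeat on the residual $\lceil b/\log\ell\rceil$ times. ∎

## 6. COMPARISON OF PARALLEL ALGORITHMS

Table 6.1 gives the order of the time needed to reduce the error by $2^{-b}$, for fixed $d$ and one processor per unknown.

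**Table 6.1. Time on $m$ Processors**

| Algorithm | Matrices | Time |
|---|---|---|
| Jacobi | all of (1.1) | $b/\delta$ |
| Chebyshev | symmetric | $b/\sqrt\delta$ |
| Parallel Gauss | tridiagonal model problem | $b/\sqrt\delta$ |
| Truncated cyclic reduction | tridiagonal | $\log(b/\delta)$ |
| Sachdeva and Zhao (randomized) | symmetric | $b(\log m)^{O(1)}$ |
| Spliced Reduction (randomized) | all of (1.1) | $b(\log(2/\delta))^{O(1)}$ |

We draw the following conclusions.

1. For the class (1.1) with fixed $d$, independence of $m$ does not force a power of $1/\delta$. Neither band structure nor symmetry is needed to avoid it.

2. For fixed $d$, and fixed $b\ge7$ in (1.3), the best time independent of $m$ is $\Theta(\log(1/\delta))$. It is attained with $(\log(2/\delta))^{O(1)}$ processors per unknown.

3. For polynomially bounded integer weights and inverse polynomial error, Theorem 5.3 gives time $O(\log^2\ell)$ with nearly linear work. The bound of Sachdeva and Zhao [23] at that accuracy is $O(\log^3\ell\log\log\ell)$ and covers only undirected graphs. Their work bound is much smaller than ours, and they need no bound on the weights.

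The results have limits. The exponents in (2.3) were chosen to simplify the proof and are far too large for computation; we have run no experiments. The error bound is in the Euclidean norm and in mean square for each fixed right side, whereas Traub's bounds are deterministic and in the maximum norm. Rounding errors have not been analyzed. Dominance is required in both rows and columns.
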